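\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dCE}{dCE}
\DeclareMathOperator{\dMC}{dMC}
\DeclareMathOperator{\rdMC}{rdMC}
\DeclareMathOperator{\wdMC}{wdMC}
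\DeclareMathOperator{\dIMC}{dIMC}
\DeclareMathOperator{\dMA}{dMA}
\DeclareMathOperator{\smMC}{smMC}
\DeclareMathOperator{\mce}{mce}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Circuit Imbalance and the Auditability of Distance to Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration asks that a predictor be calibrated on each of $k$ overlapping groups. The most direct way to measure its failure is the distance to the nearest perfectly multicalibrated predictor ($\dMC$). \citet{derhake} showed that on finite domains no number of samples suffices to audit this distance, even for two groups. They asked when it can be measured, and left open both infinite domains and the efficient auditing of the distance to multiaccuracy ($\dMA$).

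We answer these questions for every collection of groups, in terms of the \emph{circuit imbalance} $\kappa$ of its membership matrix. First, the impossibility is caused by atoms. If the feature distribution is atomless, or if predictors may randomize, then $\dMC$ is Lipschitz in the ground truth with optimal constant exactly $\kappa$, and it can always be audited. Second, in this setting $\dMC$ can be audited with $\poly(k)$ samples if and only if $\kappa\le\poly(k)$. The same condition characterizes efficient estimation of $\dMA$ on every domain. Two categorical attributes are easy to audit, while three require exponentially many samples. At constant accuracy, the worst-case sample complexity is $k^{(1+o(1))k}$ for $\dMC$ and $k^{(1/2+o(1))k}$ for $\dMA$. Third, for deterministic predictors on finite domains, $\dMC$ is auditable exactly when $\kappa=1$.

We also show that intermediate notions can be harder than both extremes. For $k$ intervals, where $\dMC$ and $\dMA$ are easy, auditing the distance to degree-two multicalibration can require $\Omega(2^{2^k})$ samples.
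\end{abstract}

\section{Introduction}

A predictor is calibrated if, among the examples on which it predicts $v$, a $v$-fraction have a positive label. Learned predictors are never perfectly calibrated, so one needs a way to measure the error. \citet{blasiok} proposed judging calibration measures against the $\ell_1$ distance to the nearest perfectly calibrated predictor ($\dCE$). They proved that this distance can be approximated from samples up to a quadratic loss. A small measured error therefore certifies that a small change makes the predictor perfectly calibrated.

Multicalibration \citep{hkrr} requires calibration on every group in a collection $\CC$, and multiaccuracy \citep{hkrr,kim} requires only zero bias on every group. Whether a small measured error certifies anything comparable here is much less clear, since repairing one group can damage the groups that overlap it. \citet{derhake} studied the corresponding distances $\dMC$ and $\dMA$ and found serious obstacles. On a finite domain, $\dMC$ is discontinuous in the ground truth and cannot be tested from any number of samples. Removing the discontinuities yields the distance to \emph{intersection} multicalibration ($\dIMC$), which measures a much stronger requirement. For $\dMA$ they gave a linear program, showed that it can amplify estimation errors exponentially, and left auditing open. The two questions that motivated their work thus remain:
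\begin{center}\emph{
(1) For which domains and groups can the distance to multicalibration be audited at all?\\
(2) For which groups can the distances to multicalibration and multiaccuracy be audited efficiently?}
\end{center}
We answer both. The answers depend on a condition number from the theory of linear programming.

\subsection{Notation and Background}

The domain $\CX$ is a standard Borel space, such as a finite set or $\R^n$, and all sets and functions are measurable. A distribution $\CD$ of pairs $(\x,\y)\in\CX\times\{0,1\}$ has marginal $\CD_\x$ and ground truth $p^*(x)=\E[\y\mid\x=x]$. We do not require full support. The marginal is \emph{atomless} if every point has probability zero. A \emph{predictor} is a function $f:\CX\to[0,1]$, and $\ell_1(f,g)=\E|f(\x)-g(\x)|$. A \emph{randomized predictor} $\bu\in[0,1]$ is a function of $\x$ and of random coins independent of $(\x,\y)$. Throughout, $\CC=\{S_1,\dots,S_k\}$ covers $\CX$.

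\begin{definition}[Distances]
A possibly randomized predictor $\bu$ is \emph{multicalibrated} if $\E[\one_S(\x)(\y-\bu)\mid\bu]=0$ almost surely for all $S\in\CC$. It is \emph{multiaccurate} if $\E[\one_S(\x)(\y-\bu)]=0$ for all $S\in\CC$. Let
\[
\dMC(f)=\inf_{g\text{ multicalibrated}}\ell_1(f,g),\qquad
\dMA(f)=\inf_{g\text{ multiaccurate}}\ell_1(f,g),
\]
where $g$ is deterministic. Let $\rdMC(f)$ be the infimum of $\E|f(\x)-\bu|$ over multicalibrated randomized predictors $\bu$.
\end{definition}

If $\bu$ is multicalibrated, then $\E[\bu\mid\x]$ is multiaccurate. Hence $\dMA\le\rdMC\le\dMC$. We will show that $\rdMC=\dMC$ for atomless marginals, so all results for $\rdMC$ apply to $\dMC$ itself in that case.

\paragraph{Cells and Circuits.}
Partition $\CX$ into nonempty \emph{cells} $J_1,\dots,J_N$, placing two points in the same cell when they belong to the same groups. The \emph{membership matrix} $A\in\{0,1\}^{k\times N}$ records which cells lie in which groups. Let $d\le k$ be its rank. Let $\CH$ be its row space, which we identify with the span of the functions $\one_S$.

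A \emph{circuit} is a nonzero vector $c\in\ker A$ whose support is minimal under inclusion. Every kernel vector supported inside the support of $c$ is a multiple of $c$. The columns of $A$ are distinct, nonzero and Boolean, so a circuit has at least three nonzero entries and has entries of both signs.

\begin{definition}[Circuit Imbalance]\label{def:kappa}
If $\ker A=\{0\}$, let $\kappa=1$. Otherwise, let
\[
\kappa=\kappa(\CC)=\max\Big\{\frac{\sum_{l\ne i}|c_l|}{|c_i|}\ :\ c\text{ is a circuit and }c_i\neq0\Big\}\ \ge 2 .
\]
In the latter case, an \emph{extremal pair} $(c,i)$ is a maximizer scaled so that $\|c\|_1=1$ and $c_i=1/(\kappa+1)$.
\end{definition}

This is the $\ell_1$ version of the circuit imbalance measure \citep{dhnv,env}, and is within a factor $d$ of the usual one. It depends only on which combinations of groups are possible, and not on $\CD$ or $f$.

\paragraph{Auditing.}
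An auditor knows $\CC$ and $f$ and receives i.i.d.\ samples from $\CD$. It must succeed with probability at least $2/3$ for every $f$ and $\CD$. To \emph{$\eps$-test} a distance is to distinguish the case that it is $0$ from the case that it is at least $\eps$. To \emph{$\eps$-estimate} it is to output its value up to additive error $\eps$. Even for one group, $\dCE$ cannot be estimated with a number of samples independent of the domain \citep{blasiok,qiao}, so for multicalibration the goal is tolerant testing. We assume that $\eps$ is at most a sufficiently small absolute constant. We repeatedly use the standard fact that distinguishing two distributions with total variation distance or $\chi^2$-divergence at most $\rho$ takes $\Omega(1/\rho)$ samples.

\subsection{Summary of Contributions}

\paragraph{Beyond Finite Domains.}
\citet{derhake} require two properties of a multicalibration metric: its local minima should be global, and it should be Lipschitz in $p^*$. Theorem~\ref{thm:landscape} shows that for atomless marginals $\dMC$ itself has both, and that its best Lipschitz constant is exactly $\kappa$. The theorem also extends the quadratic approximation of \citet{blasiok} to arbitrary groups. For a smooth multicalibration error $\smMC$,
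\[
\tfrac12\smMC(f)\le\dMC(f)\le5\kappa\sqrt{\smMC(f)} .
\]
The proof repairs all groups at once by removing a suitable fraction of each cell from each level set of the predictor.

\paragraph{A Characterization of Efficient Auditability.}
Our main results are Theorems~\ref{thm:mc} and~\ref{thm:ma}. For \emph{every} collection $\CC$,
\begin{itemize}
\item $O(d\kappa^3/\eps^3)$ samples distinguish $\rdMC\le\eps^2/(80\kappa^2)$ from $\rdMC\ge\eps$;
\item $O(d\kappa\log(\kappa/\eps)/\eps^2)$ samples suffice to $\eps$-estimate $\dMA$;
\item $\Omega((\kappa+\sqrt d)/\eps^2)$ samples are needed to $\eps$-test either distance.
\end{itemize}
Both auditors only solve linear programs. Since $d\le k$, each task is possible with $\poly(k,1/\eps)$ samples if and only if $\kappa\le\poly(k)$. In the remaining case of deterministic predictors and marginals with atoms, $\dMC$ is testable if and only if $\kappa=1$ (Proposition~\ref{prop:atoms}).

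\paragraph{Natural Collections and the Worst Case.}
Section~\ref{sec:examples} derives the following sample complexities for fixed $\eps$. The last row is the worst case over all collections of $k$ groups. It exceeds the number of cells, $2^k-1$, by a superexponential factor.
\begin{center}
\begin{tabular}{lccc}
\toprule
Collection of $k$ groups & $\kappa$ & Testing $\rdMC$ & Estimating $\dMA$\\
\midrule
Laminar family & $1$ & $O(k)$ & $O(k)$\\
Intervals, or two laminar families & $\le k$ & $O(k^4)$ & $\widetilde O(k^2)$\\
Two categorical attributes & $k-1$ & $\Omega(k^2)$, $O(k^4)$ & $\widetilde\Theta(k^2)$\\
Three categorical attributes & $2^{\Theta(k)}$ & $2^{\Theta(k)}$ & $2^{\Theta(k)}$\\
All membership patterns possible & $k^{(1/2+o(1))k}$ & $k^{(1+o(1))k}$ & $k^{(1/2+o(1))k}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Other Multi-group Notions.}
Every notion between multiaccuracy and multicalibration needs $\Omega(\kappa)$ samples to test (Remark~\ref{rem:between}). Some need far more. In Appendix~\ref{app:other} we give collections with $\kappa\le k$ for which calibrated multiaccuracy needs exponentially many samples, and degree-two multicalibration needs doubly exponentially many. These bounds hold on atomless domains too.

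\subsection{Related Work}

The closest work is \citet{derhake}, whose definitions of $\dMC$ and $\dMA$ we use. Their positive auditing result concerns $\dIMC$, which can be a constant for a perfectly multicalibrated predictor. \citet{dwork} earlier defined a distance to multicalibration in the online setting.

For one group, the rounding argument and the quadratic barrier are due to \citet{blasiok}. Their lower distance to calibration allows the comparison predictor to depend on the label, which our randomized predictors may not do. Later work on one group studies fast testing \citep{hu}, hardness of estimation and computation \citep{qiao,gstt}, and integrality gaps \citep{wang}. Smooth calibration goes back to \citet{kakade}. Our $\smMC$ is a variant of the smooth multicalibration error of \citet{lowdeg} in which the group function may vary with the prediction, as in swap multicalibration \citep{swap}.

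A recent line of work determines the sample complexity of \emph{learning} predictors with small multicalibration or calibrated multiaccuracy error \citep{collina,noarov,lu}. Those results control how much the constraints are violated. We study how far a given predictor is from satisfying them exactly.

Error bounds for linear systems originate with \citet{hoffman}. Lemma~\ref{lem:prox} is a proximity theorem of the kind surveyed by \citet[Section~6]{env}; we prove it because we need the exact constant. We credit other tools where we use them.

\section{The Landscape of Distance to Multicalibration Beyond Finite Domains}

In Section~\ref{sec:repair} we show how to make a nearly multicalibrated predictor exactly multicalibrated. In Section~\ref{sec:complete} we use this to prove Theorem~\ref{thm:landscape} below.

A \emph{test} is a function $\psi:\CX\times[0,1]\to[-1,1]$ with $\psi(\cdot,v)\in\CH$ for every $v$. It is \emph{smooth} if $\psi(x,\cdot)$ is $1$-Lipschitz for every $x$. Define
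\[
\mce(\bu)=\sup_{\psi\text{ test}}\E[\psi(\x,\bu)(\y-\bu)],\qquad
\smMC(f)=\sup_{\psi\text{ smooth test}}\E[\psi(\x,f(\x))(\y-f(\x))].
\]
Note that $\bu$ is multicalibrated if and only if $\mce(\bu)=0$.

\begin{theorem}\label{thm:landscape}
The following hold for every $\CC$, $\CD$ and $f$.
\begin{enumerate}
\item If $\CD_\x$ is atomless, then $\dMC(f)=\rdMC(f)$, and all local minima of $\dMC$ in the $\ell_1$ metric are global.
\item For fixed $\CD_\x$ and $f$, the distance $\rdMC(f)$ is $\kappa$-Lipschitz in $p^*$ with respect to $\ell_1$. No smaller constant is valid for all $\CD_\x$ and $f$.
\item $\frac12\smMC(f)\le\rdMC(f)\le5\kappa\sqrt{\smMC(f)}$.
\end{enumerate}
\end{theorem}

\subsection{Repairing a Nearly Multicalibrated Predictor}\label{sec:repair}

The \emph{residual} of $\bu$ is the vector $r(\bu)\in\R^N$ with $r_i(\bu)=\E[\one_{J_i}(\x)(\y-\bu)]$. Thus $\bu$ is multiaccurate if and only if $r(\bu)\in\ker A$, and
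\begin{equation}\label{eq:res}
\|r(f)-r(\bu)\|_1\le\E|f(\x)-\bu| .
\end{equation}
For $r\in\R^N$ define
\[
\|r\|_\CC=\min_{z\in\ker A}\|r-z\|_1=\max_{h\in\CH,\ \|h\|_\infty\le1}\langle h,r\rangle,
\]
where the equality is linear programming duality. If $\bu$ has finite range, its residual at level $v$ is $r^v_i=\E[\one\{\x\in J_i,\bu=v\}(\y-v)]$, and $\mce(\bu)=\sum_v\|r^v\|_\CC$.

Removing part of a cell from a level set shrinks the corresponding residual toward zero. So we need a nearby kernel vector that can be reached by shrinking alone.

\begin{lemma}\label{lem:prox}
For every $r\in\R^N$ there is $z\in\ker A$ such that each $z_i$ lies between $0$ and $r_i$, and $\|r-z\|_1\le\kappa\|r\|_\CC$.
\end{lemma}

\begin{proof}
If $\ker A=\{0\}$, take $z=0$. Otherwise, say that $c$ \emph{conforms} to a vector $e$ if $c_ie_i>0$ whenever $c_i\ne0$. Every kernel vector is a sum of circuits that conform to it \citep[Lemma~2.1]{env}.

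Among kernel vectors with each $z_i$ between $0$ and $r_i$, choose $z$ to minimize the $\ell_1$ norm of $e=r-z$. No circuit $c$ conforms to $e$, since otherwise $z+tc$ would be a better choice for small $t>0$.

Write $e=z'+e'$ with $z'\in\ker A$ and $\|e'\|_1=\|e\|_\CC=\|r\|_\CC$. Let $B=\{i:z'_ie_i\le0\}$. A circuit $c$ that conforms to $z'$ does not conform to $e$, so it has a nonzero entry in $B$. By Definition~\ref{def:kappa}, $\|c_{B^c}\|_1\le\kappa\|c_B\|_1$. Summing over a conforming decomposition of $z'$ gives $\|z'_{B^c}\|_1\le\kappa\|z'_B\|_1$. For $i\in B$ we have $|e'_i|=|e_i|+|z'_i|$. Therefore
\[
\|e\|_1\le\big(\|e'_B\|_1-\|z'_B\|_1\big)+\big(\|e'_{B^c}\|_1+\|z'_{B^c}\|_1\big)\le\|e'\|_1+(\kappa-1)\|z'_B\|_1\le\kappa\|e'\|_1.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:repair}
For every randomized predictor $\bu$ and $\eta>0$, there is a multicalibrated randomized predictor $\bu'$ with finite range such that $\E|\bu-\bu'|\le\kappa\mce(\bu)+\eta$. If $\kappa=1$ and $\bu$ is deterministic, then so is $\bu'$. In particular,
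\begin{equation}\label{eq:repair}
\rdMC(f)\le\E|f(\x)-\bu|+\kappa\mce(\bu).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $\bu$ has finite range. Apply Lemma~\ref{lem:prox} to each $r^v$ to obtain $z^v$. Consider an event $\{\x\in J_i,\bu=v\}$ of probability $w>0$. Its mean label is $v+r_i^v/w$. On this event, using fresh coins, let $\bu'=v$ with probability $z^v_i/r^v_i$ (where $0/0=0$), and let $\bu'=v+r_i^v/w$ otherwise.

The part that stays contributes $z_i^v$ to the residual at level $v$. The part that moves receives its own mean label, so it contributes zero at its new level. Hence every level of $\bu'$ has its residual in $\ker A$. The cost on this event is $w(1-z_i^v/r_i^v)|r_i^v|/w=|r_i^v-z_i^v|$. The total cost is at most $\kappa\sum_v\|r^v\|_\CC=\kappa\mce(\bu)$. If $\kappa=1$, then $z^v=0$ and no coins are used.

In general, let $\bar\bu=\lfloor T\bu\rfloor/T$ for an integer $T$. A test composed with this rounding is again a test, so
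\begin{equation}\label{eq:floor}
\mce(\bar\bu)\le\mce(\bu)+1/T .
\end{equation}
Now repair $\bar\bu$, taking $T\ge(\kappa+1)/\eta$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:landscape}}\label{sec:complete}

\begin{lemma}\label{lem:round}
Let $T\ge1$ be an integer, and let $\bu_T$ round $f(\x)$ to one of the two neighboring multiples of $1/T$, with mean $f(\x)$. Then $\E|f(\x)-\bu_T|\le\frac1{2T}$ and $\mce(\bu_T)\le\frac1{2T}+2T\smMC(f)$.
\end{lemma}

\begin{proof}
If we round up with probability $t$, the expected move is $2t(1-t)/T\le1/(2T)$. Given a test $\psi$, let $\bar\psi(x,\cdot)$ be the linear interpolation of its values on the grid. Then $\bar\psi/(2T)$ is a smooth test, and
\[
\E[\psi(\x,\bu_T)(\y-\bu_T)]=\E[\bar\psi(\x,f(\x))(\y-f(\x))]+\E[\psi(\x,\bu_T)(f(\x)-\bu_T)].\qedhere
\]
\end{proof}

Most of our examples specify only the mass of each cell and constant values of $f$ and $p^*$ on it. Any distribution may be used inside a cell. In particular, if all cells are uncountable, these examples can be taken to have atomless marginals.

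\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
\textbf{Part 1.} We use the purification theorem of \citet{dww}. It states that if $\CD_\x$ is atomless, $\bu$ has finite range, and $F_1,\dots,F_n$ are bounded functions on $\CX$, then some deterministic $g$ with values in that range satisfies
\[
\E[F_j(\x)\one\{g(\x)=v\}]=\E[F_j(\x)\one\{\bu=v\}]\quad\text{for all }j,v.
\]
By Proposition~\ref{prop:repair}, the infimum defining $\rdMC$ may be restricted to $\bu$ with finite range. Apply the theorem to the functions $\one_S\cdot(p^*-v)$ and $|f-v|$, for $S\in\CC$ and $v$ in the range. The resulting $g$ is multicalibrated and $\ell_1(f,g)=\E|f(\x)-\bu|$.

For local minima we argue as in \citet{derhake}. Suppose $\dMC(f)=\rho>0$ and $t\in(0,1)$. Choose a multicalibrated $g$ with $\ell_1(f,g)\le(1+t)\rho$. Then $(1-t)f+tg$ is within $t$ of $f$ and has $\dMC$ at most $(1-t^2)\rho$.

\textbf{Part 2.} If $\bu$ is multicalibrated under the ground truth $p_1$, then $\mce(\bu)\le\ell_1(p_1,p_2)$ under the ground truth $p_2$. The Lipschitz bound follows from \eqref{eq:repair}.

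If $\kappa=1$, tightness is witnessed by $f=p_1=0$ and $p_2=1$. Otherwise take an extremal pair $(c,i)$ and a constant predictor $f=v\in(0,1)$. If $c_l>0$, give $J_l$ mass $c_l/(Z(1-v))$ and set $p_1=1$ there. If $c_l<0$, give it mass $|c_l|/(Zv)$ and set $p_1=0$ there. Here $Z$ normalizes the masses. Then $r(f)=c/Z$, so $f$ is multicalibrated.

Obtain $p_2$ by changing the ground truth on $J_i$ to $0$. Under $p_2$, any multiaccurate $g$ has $r(g)=\alpha c$ for some $\alpha$. A cell whose labels are all $0$ has nonpositive residual. Hence $J_i$ forces $\alpha\le0$, and any cell with $c_l<0$ forces $\alpha\ge0$. By \eqref{eq:res}, under $p_2$,
\begin{equation}\label{eq:tight}
\rdMC(f)\ge\dMA(f)\ge\sum_{l\ne i}|c_l|/Z=\kappa(1-v)\,\ell_1(p_1,p_2).
\end{equation}
Now let $v\to0$.

\textbf{Part 3.} For a smooth test $\psi$, the map $v\mapsto\psi(x,v)(y-v)$ is $2$-Lipschitz. Comparing $f$ with any multicalibrated $\bu$ gives the first inequality. For the second, let $s=\smMC(f)\le1$. By \eqref{eq:repair} and Lemma~\ref{lem:round}, $\rdMC(f)\le\kappa(1/T+2Ts)$. If $s=0$, let $T\to\infty$. Otherwise $T=\lceil1/\sqrt{2s}\rceil$ gives the bound $\kappa(2\sqrt{2s}+2s)\le5\kappa\sqrt s$.
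\end{proof}

\begin{remark}\label{rem:between}
With $v=1/2$, the two distributions in \eqref{eq:tight} are at total variation distance $1/(\kappa+1)$. Under one, $f$ is multicalibrated. Under the other, $\dMA(f)\ge1/3$. So testing the distance to any notion that follows from multicalibration and implies multiaccuracy takes $\Omega(\kappa)$ samples.
\end{remark}

\paragraph{Implications for Worst-Group Error.}
Let $\wdMC(f)=\max_{S\in\CC}\PP[S]\cdot\dCE_{\CD|_S}(f)$, where $\dCE_{\CD|_S}$ is the distance to calibration conditional on $S$. \citet{derhake} showed that $\wdMC\le\dMC$, and that on finite domains $\wdMC$ can tend to zero while $\dMC$ stays constant. Without atoms this cannot happen.

\begin{corollary}
Let $M$ be a nonsingular $d\times d$ submatrix of $A$, and let $\Lambda$ be the sum of the absolute values of the entries of $M^{-1}$. If $\CD_\x$ is atomless, then $\dMC(f)\le5\kappa\sqrt{2\Lambda\wdMC(f)}$.
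\end{corollary}

\begin{proof}
Using $M^{-1}$, write a smooth test as $\psi(x,v)=\sum_Sa_S(v)\one_S(x)$, where $S$ ranges over the rows of $M$. Each $a_S$ is bounded by some $\Lambda_S$ and is $\Lambda_S$-Lipschitz, with $\sum_S\Lambda_S=\Lambda$. As in Part 3, the term for $S$ contributes at most $2\Lambda_S\PP[S]\dCE_{\CD|_S}(f)$. So $\smMC(f)\le2\Lambda\wdMC(f)$.
\end{proof}

\section{Auditability of Distance to Multicalibration}

We give a tester in Section~\ref{sec:tester} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:atoms} returns to deterministic predictors on domains with atoms.

\begin{theorem}\label{thm:mc}
For every $\CC$, one can distinguish $\rdMC(f)\le\eps^2/(80\kappa^2)$ from $\rdMC(f)\ge\eps$ with $m=O(d\kappa^3/\eps^3)$ samples, in time polynomial in $m$ and the size of $A$. Conversely, $\eps$-testing $\rdMC$ requires $\Omega((\kappa+\sqrt d)/\eps^2)$ samples. If all cells are uncountable, both statements hold for $\dMC$ over atomless marginals.
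\end{theorem}

\subsection{A Tolerant Tester}\label{sec:tester}

\begin{lemma}\label{lem:est}
Suppose $\bu$ takes at most $R$ values. Let $\widehat V$ be the value of $\mce(\bu)$ on the empirical distribution of $m$ independent copies of $(\x,\bu,\y)$. Then $\E(\widehat V-\mce(\bu))^2\le dR/m$.
\end{lemma}

\begin{proof}
The random variables $\psi(\x,\bu)$, for tests $\psi$, lie in the unit ball of a subspace of $L^2$ of dimension at most $dR$. Let $(\phi_a)$ be an orthonormal basis of this subspace, and let $\widehat\E$ denote the empirical mean. By Cauchy--Schwarz, almost surely
\[
(\widehat V-\mce(\bu))^2\le\sum_a\big((\widehat\E-\E)[\phi_a\cdot(\y-\bu)]\big)^2 .
\]
Each summand has expectation at most $1/m$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mc}]
Let $T=\lceil4\kappa/\eps\rceil\le5\kappa/\eps$ and $V=\mce(\bu_T)$. If $\rdMC(f)\ge\eps$, then \eqref{eq:repair} and Lemma~\ref{lem:round} give $V\ge7\eps/(8\kappa)$. If $\rdMC(f)\le\eps^2/(80\kappa^2)$, then Lemma~\ref{lem:round} and Theorem~\ref{thm:landscape} give
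\[
V\le\frac1{2T}+4T\rdMC(f)\le\frac{3\eps}{8\kappa}.
\]
Accept if $\widehat V<5\eps/(8\kappa)$. By Lemma~\ref{lem:est} and Chebyshev's inequality, this is correct with probability at least $2/3$ once $m\ge48d(T+1)\kappa^2/\eps^2$. Computing $\widehat V=\sum_v\|\hat r^v\|_\CC$ takes one linear program per level.
\end{proof}

When $\kappa$ is much larger than $N$, the following bound is better. It avoids a grid of width $\eps/\kappa$ by rounding points with positive and negative residuals in opposite directions. The proof is in Appendix~\ref{app:cut}.

\begin{proposition}\label{prop:cut}
For every $\CC$, one can $\eps$-test $\rdMC$ with $O(\kappa^2N^4\eps^{-6}\log^2(\kappa N/\eps))$ samples.
\end{proposition}

\subsection{Lower Bounds from Circuits}\label{sec:lower}

On a circuit, the errors of a multicalibrated predictor cancel only if every cell takes part. Changing one cell, however rare, can therefore rule out every multicalibrated predictor except $p^*$.

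\begin{lemma}\label{lem:rigid}
Suppose $\CD_\x$ is supported on the cells of a circuit $c$, and $p^*$ equals a constant $p_l$ on each $J_l$. If $p_i=p_j$ for some $i,j$ with $c_i>0>c_j$, then $\rdMC(f)=\ell_1(f,p^*)$ for all $f$.
\end{lemma}

\begin{proof}
Let $\bu$ be multicalibrated. For almost every value $v$ of $\bu$, the vector with entries $\PP[\x\in J_l\mid\bu=v](p_l-v)$ lies in $\ker A$, and so is a multiple of $c$. Its entries $i$ and $j$ have a nonnegative product, so it is zero. Averaging its $\ell_1$ norm over $v$ gives $\E|p^*(\x)-\bu|=0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mc}]
Let $f=1/2$. If $\kappa>1$, take an extremal pair $(c,i)$. Give $J_l$ mass $|c_l|$ and ground truth $1/2+\eps\sign(c_l)$. Then $r(f)=\eps c$, so $f$ is multicalibrated. Now change the ground truth on $J_i$ to $1/2-\eps$. By Lemma~\ref{lem:rigid}, $\rdMC(f)$ becomes $\eps$. The two distributions have $\chi^2$-divergence $O(\eps^2/\kappa)$, which gives the bound $\Omega(\kappa/\eps^2)$.

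For the other term we use the construction of \citet{paninski}. Give mass $1/d$ to each of $d$ cells with linearly independent columns. Under the null, $p^*=1/2$. Under the alternative, $p^*=1/2+\eps\sigma_l$ on the $l$th cell, for uniform $\sigma\in\{\pm1\}^d$. Multiaccurate predictors have zero residual, so every alternative has $\rdMC(f)\ge\dMA(f)\ge\eps$. For $m$ samples, the $\chi^2$-divergence of the mixture of alternatives from the null is
\[
\E_{\sigma,\sigma'}\big(1+4\eps^2\langle\sigma,\sigma'\rangle/d\big)^m-1\le\exp(8m^2\eps^4/d)-1 .
\]
Hence $m=\Omega(\sqrt d/\eps^2)$.
\end{proof}

The first construction uses one known marginal and only two ground truths, so its difficulty does not come from the complexity of $p^*$. A circuit with two small entries of opposite signs gives stronger conclusions.

\begin{proposition}\label{prop:two}
Suppose a circuit $c$ with $\|c\|_1=1$ has entries $c_i=-c_j=b\in(0,1/4]$.
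\begin{enumerate}
\item $\eps$-testing $\rdMC$ requires $\Omega(1/(\eps b)^2)$ samples.
\item If $J_i$ and $J_j$ are uncountable, no finite number of samples distinguishes $\rdMC(f)\le128\eps^2b^2$ from $\rdMC(f)\ge\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a=1/(2-4b)\le1$ and $\rho=2\eps ab\le1/16$. Give each of $J_i,J_j$ mass $1/4$. Give every other $J_l$ mass $a|c_l|$, and set $f=1/2$ and $p^*=1/2+2\eps\sign(c_l)$ there. These other cells have total mass $1/2$ and residuals $2\eps ac_l$. So the level $1/2$ has its residual in $\ker A$ if $J_i$ contributes $\rho$ and $J_j$ contributes $-\rho$. Let $\CD_0$ have $p^*=1/2$ on $J_i\cup J_j$. By Lemma~\ref{lem:rigid}, $\rdMC(f)\ge\eps$ under $\CD_0$, however $f$ is defined on $J_i\cup J_j$.

For the first claim, let $f=1/2$ everywhere. If $p^*$ is $1/2+4\rho$ on $J_i$ and $1/2-4\rho$ on $J_j$, then $f$ is multicalibrated. This distribution has $\chi^2$-divergence $32\rho^2$ from $\CD_0$.

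For the second, we hide deterministic labels at a fine scale, as in \citet{derhake} and \citet{qiao}. Let $\beta=\rho/(1/4-2\rho)\le8\rho$, and let $f$ be $1/2-\beta$ on $J_i$ and $1/2+\beta$ on $J_j$. Use atomless distributions in both cells and cut each into $2M$ pieces of equal mass. In each cell, set $p^*=1$ on a random half of the pieces and $p^*=0$ on the rest. For fixed $m$, the law of $m$ samples converges in total variation to $\CD_0^{\otimes m}$ as $M\to\infty$.

Under each of these distributions, move to the level $1/2$ a mass $2\rho$ of points with label $1$ from $J_i$, and a mass $2\rho$ of points with label $0$ from $J_j$. They contribute $\rho$ and $-\rho$. What remains of $J_i$ has mean label $(1/8-2\rho)/(1/4-2\rho)=1/2-\beta$, and symmetrically for $J_j$. The new predictor is multicalibrated, at cost $4\rho\beta\le32\rho^2\le128\eps^2b^2$.
\end{proof}

\subsection{Deterministic Predictors on Domains with Atoms}\label{sec:atoms}

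When $\kappa=1$, the indicator of every cell lies in $\CH$, so $\dMC$ coincides with $\dIMC$. The counterexample of \citet{derhake} extends to every other collection.

\begin{proposition}\label{prop:atoms}
Over arbitrary marginals, $\dMC$ can be $\eps$-tested with finitely many samples if and only if $\kappa=1$.
\end{proposition}

\begin{proof}
Suppose $\kappa=1$. Let $T=\lceil4/\eps\rceil$ and $\bar f=\lfloor Tf\rfloor/T$. If $\dMC(f)\ge\eps$, then $\mce(\bar f)\ge3\eps/4$ by Proposition~\ref{prop:repair}. If $\dMC(f)=0$, then $\smMC(f)=0$. Lipschitz functions determine signed measures on $[0,1]$, so $f$ is multicalibrated, and $\mce(\bar f)\le\eps/4$ by \eqref{eq:floor}. Lemma~\ref{lem:est} separates the two cases.

Suppose $\kappa>1$, and take a circuit $c$ with $\|c\|_1=1$. Put mass $|c_l|$ on one point of $J_l$, with ground truth $p_l=1/2+\sign(c_l)/4$. Then $f=1/2$ is multicalibrated. Two nonzero entries of $c$ have the same sign. Move $p_l$ away from $1/2$ by an arbitrarily small amount at one of them.

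Let $g$ be deterministic and multicalibrated for the new distribution. If its residual at some level $v$ were $\alpha c\ne0$, that level set would contain the whole support. Then $p_l-v=\alpha\sign(c_l)$ for all $l$ in the support, which the perturbation rules out. So $g=p^*$ on the support, and $\dMC(f)\ge1/4$.
\end{proof}

\section{Auditability of Distance to Multiaccuracy}

For multiaccuracy we can estimate the distance itself, on any domain. The estimator is the linear program of \citet{derhake}, with the marginal and the label statistics both taken from the same sample. That is, given $(x_t,y_t)_{t\le m}$, it outputs
\[
\widehat{\dMA}(f)=\min\Big\{\frac1m\sum_t|f(x_t)-g(x_t)|\ :\ g(x_t)\in[0,1],\ \ \sum_{t:\,x_t\in S}(y_t-g(x_t))=0\ \text{ for all }S\in\CC\Big\}.
\]
This takes $\poly(m,k)$ time and needs no list of cells.

\begin{theorem}\label{thm:ma}
For every $\CC$, $\CD$ and $f$, we have $|\widehat{\dMA}(f)-\dMA(f)|\le\eps$ with probability at least $1-\delta$, given
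\[
m=O\Big(\frac{\kappa}{\eps^2}\Big(d\log\frac\kappa\eps+\log\frac1\delta\Big)\Big)
\]
samples. Conversely, for every $\CC$, even $\eps$-testing $\dMA$ requires $\Omega((\kappa+\sqrt d)/\eps^2)$ samples.
\end{theorem}

Estimating the residual to accuracy $\eps/\kappa$ would cost a factor $\kappa^2$. To obtain a linear dependence, we write $1-\dMA$ as the minimum of a nonnegative risk.

\begin{lemma}\label{lem:dual}
For $h\in\CH$, let $\varphi_h(x,y)=\min_{v\in[0,1]}\{|f(x)-v|+h(x)(y-v)\}$. For every distribution,
\[
\dMA(f)=\max_{h\in\CH,\ \|h\|_\infty\le\kappa}\E[\varphi_h(\x,\y)].
\]
\end{lemma}

\begin{proof}
We first show that $\dMA(g)\le\kappa\|r(g)\|_\CC$ for every predictor $g$. Apply Lemma~\ref{lem:prox} to $r(g)$ and let $e=r(g)-z$. If $e_i>0$, then $e_i\le r_i(g)\le\E[\one_{J_i}(1-g)]$. So moving $g$ a suitable fraction of the way toward $1$ on $J_i$ lowers its residual by $e_i$, at cost $e_i$. If $e_i<0$, move toward $0$ in the same way. The new predictor has residual $z$, and the total cost is $\|e\|_1$.

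It follows that
\[
\dMA(f)=\inf_g\big\{\ell_1(f,g)+\kappa\|r(g)\|_\CC\big\}=\inf_g\ \max_{h\in\CH,\ \|h\|_\infty\le\kappa}\E\big[|f(\x)-g(\x)|+h(\x)(\y-g(\x))\big].
\]
The objective is convex in $g$ and affine in $h$, and $h$ ranges over a compact convex set. By the minimax theorem we may exchange the infimum and the maximum. The minimizing $v$ in $\varphi_h$ does not depend on $y$, so the infimum over $g$ is $\E\varphi_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ma}]
Let $L_h=1-\varphi_h$. Taking $v=y$ shows that $L_h\ge0$. Also $L_0=1$ and $|L_h-L_{h'}|\le\|h-h'\|_\infty$. So for $\|h\|_\infty\le\kappa$ we have $L_h\in[0,2\kappa]$ and $\operatorname{Var}(L_h)\le2\kappa\,\E L_h$. Bernstein's inequality gives
\[
\PP\big[|\widehat\E L_h-\E L_h|>\eps(1+\E L_h)\big]\le2\exp(-m\eps^2/(6\kappa)).
\]
The ball $\{h\in\CH:\|h\|_\infty\le\kappa\}$ has an $\eps$-net of size at most $(3\kappa/\eps)^d$. By a union bound, with probability at least $1-\delta$ every $h$ in the ball satisfies $|\widehat\E L_h-\E L_h|\le4\eps+\eps\,\E L_h$. Since $\min_h\E L_h\le1$, the empirical and true minima differ by at most $5\eps$. By Lemma~\ref{lem:dual}, these minima are $1-\widehat{\dMA}(f)$ and $1-\dMA(f)$. Rescaling $\eps$ proves the upper bound.

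The lower bound $\Omega(\sqrt d/\eps^2)$ was shown in the proof of Theorem~\ref{thm:mc}. If $\kappa>1$, take an extremal pair $(c,i)$ and give $J_l$ mass $|c_l|$. For $l\ne i$, set $f=1/2$ and $p^*=\one\{c_l>0\}$ on $J_l$. On $J_i$, set $f=0$ and $p^*=1/2-t$.

For $t=0$ we have $r(f)=c/2$, so $\dMA(f)=0$. For $t=2\eps$, any multiaccurate $g$ has $r(g)=\alpha c$ with $\alpha\le1/2-2\eps$, because $g\ge0$ on $J_i$. By \eqref{eq:res}, $\dMA(f)\ge2\eps(1-c_i)\ge\eps$. The two distributions have $\chi^2$-divergence $O(\eps^2/\kappa)$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:dual} and \eqref{eq:tight}, the best Lipschitz constant of $\dMA$ in $p^*$ is also exactly $\kappa$. The lemma further shows that $\dMA$ is continuous in total variation. So the lower bounds for estimating it persist if one requires full support on a finite domain.
\end{remark}

\section{Auditability of Natural Subgroup Collections}\label{sec:examples}

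We now bound $\kappa$ for specific collections. Section~\ref{sec:easy} treats efficiently auditable ones, and Section~\ref{sec:hard} treats hard ones. A circuit has at most $d+1$ nonzero entries. By Cramer's rule, it can be scaled so that they are minors of $A$, up to sign. Hence
\begin{equation}\label{eq:minor}
\kappa\le d\cdot\max\{|\det M|:M\text{ is a square submatrix of }A\}.
\end{equation}

\subsection{Hierarchies, Intervals and Two Attributes}\label{sec:easy}

In a laminar family, each cell is a group minus its maximal proper subgroups, so $\kappa=1$. Intervals on a line and unions of two laminar families have totally unimodular membership matrices \citep{schrijver}, so $\kappa\le d$ by \eqref{eq:minor}.

By $s$ \emph{attributes} with $q\ge2$ values we mean $s$ partitions of $\CX$ into $q$ groups each, such that all $q^s$ combinations occur. Then $k=sq$. For $s=2$, groups and cells are the vertices and edges of the complete bipartite graph $K_{q,q}$. The circuits are the cycles with alternating signs, so $d=\kappa=k-1$. A Hamiltonian cycle satisfies Proposition~\ref{prop:two} with $b=1/k$. Thus the tolerance $\eps^2/(80\kappa^2)$ in Theorem~\ref{thm:mc} is optimal for two attributes, up to a constant factor. The product $d\kappa$ in Theorem~\ref{thm:ma} is also optimal there, up to logarithms.

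\begin{proposition}
For two attributes, the sample complexity of $\eps$-estimating $\dMA$ is $\Omega(k^2/(\eps^2\log k))$ and $O(k^2\log(k/\eps)/\eps^2)$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:ma} gives the upper bound, and the lower bound for bounded $k$. Let $n=\lfloor q/2\rfloor$. Estimating $\TV(P,Q)$ within $\eps$, for unknown distributions $P,Q$ on $n$ points, requires $\Omega(n/(\eps^2\log n))$ samples \citep[Theorem~1.2]{cjkl}. We reduce from this problem.

In $K_{q,q}$, take a directed path with $2n$ edges between left vertices $s$ and $t$. Take $n$ right vertices $w_1,\dots,w_n$ off the path. Give each path edge mass $1/(2n+2)$. Give the edge $t\to w_j$ mass $P_j/(2n+2)$ and the edge $w_j\to s$ mass $Q_j/(2n+2)$. Edges directed from left to right have label $1$, and the others have label $0$. Let $f=1-p^*$, which does not depend on $P$ or $Q$.

A predictor $g$ defines a flow $|r_e(g)|$ on each edge $e$, which can be any number between $0$ and the mass of $e$. The predictor is multiaccurate exactly when this flow is a circulation, and $\ell_1(f,g)=1-\sum_e|r_e(g)|$. The cycle through $w_j$ has $2n+2$ edges and can carry flow $\min(P_j,Q_j)/(2n+2)$, and the path can carry all these flows together. So
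\[
\dMA(f)=1-\sum_j\min(P_j,Q_j)=\TV(P,Q).
\]
Simulating $m$ samples uses $m/(n+1)$ samples of $P$ and $Q$ in expectation, and $O(m/n)$ with probability $0.99$. Hence $m=\Omega(n^2/(\eps^2\log n))$.
\end{proof}

\subsection{Three Attributes and the Worst Case}\label{sec:hard}

\begin{proposition}\label{prop:three}
For three attributes, $\kappa=2^{\Theta(k)}$.
\end{proposition}

\begin{proof}
Each column of $A$ has three ones, so \eqref{eq:minor} and Hadamard's inequality give $\kappa\le d\,3^{d/2}$.

Let $n=\lfloor q/2\rfloor$. For $t\le n$, let \emph{square} $t$ consist of the four value pairs $\{2t-1,2t\}^2$ of the first two attributes. Call its two diagonal pairs positive and the other two negative. For $t<n$, let $G_t$ contain both positive pairs of square $t$ and one negative pair of square $t+1$. Let $G_n$ contain all remaining pairs of the squares. Extend each pair in $G_t$ to a cell by giving the third attribute the value $t$.

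Consider a vector supported on these $4n$ cells. The constraints of the first two attributes say that it equals some $\alpha_t$ on the positive cells of square $t$ and $-\alpha_t$ on the negative ones. For $t<n$, the constraint of $G_t$ says that $\alpha_{t+1}=2\alpha_t$. The constraint of $G_n$ then holds because all entries sum to zero. The solutions form a line, so $\alpha_t=2^t$ defines a circuit, and $\kappa\ge2^{n-1}$.
\end{proof}

\begin{theorem}
Fix $\eps$. Over all collections of $k$ groups, the worst-case sample complexity is $k^{(1+o(1))k}$ for $\eps$-testing $\rdMC$ and $k^{(1/2+o(1))k}$ for $\eps$-estimating $\dMA$. Both are attained by every collection in which all $2^k-1$ nonzero membership patterns occur.
\end{theorem}

\begin{proof}
By \eqref{eq:minor} and Hadamard's inequality, $\kappa\le k^{1+k/2}$. Since $N<2^k$, the upper bounds follow from Proposition~\ref{prop:cut} and Theorem~\ref{thm:ma}.

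Let $n=k-1$. \citet{alonvu} construct an invertible $M\in\{0,1\}^{n\times n}$ whose inverse has an entry of absolute value $n^{(1/2+o(1))n}$. Suppose it lies in the column $M^{-1}e_j$. Take the $n+2$ cells with patterns $(Me_1,0),\dots,(Me_n,0)$, $(e_j,1)$ and $(0,1)$. These columns have rank $n+1$, so the kernel vector $(-M^{-1}e_j,1,-1)$ is a circuit. It gives $\kappa\ge k^{(1/2-o(1))k}$. After normalization, it satisfies Proposition~\ref{prop:two} with $1/b\ge k^{(1/2-o(1))k}$. That proposition and Theorem~\ref{thm:ma} give the lower bounds.
\end{proof}

\section{Conclusions and Future Work}

Once cells can be split, the distance to multicalibration can be audited for every finite collection of groups. Circuit imbalance is its exact sensitivity to the ground truth, and decides whether the audit can be efficient. The same parameter decides the question for multiaccuracy.

For an individual collection, our upper and lower bounds are polynomially related but do not match in general. Finding the exact sample complexity is open, even for testing $\dMC$ on two attributes. Our lower bounds are also worst-case over distributions, and the superpolynomial ones use cells of very different masses. It would be useful to find conditions on the marginal under which $\kappa$ can be replaced by a smaller quantity. Finally, Appendix~\ref{app:other} shows that $\kappa$ does not characterize calibrated multiaccuracy or low-degree multicalibration, and we prove no upper bounds for those notions.

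\appendix

\section{Deferred Proof of Proposition~\ref{prop:cut}}\label{app:cut}

For an interval $I\subseteq[0,1]$, let $r^I_i=\E[\one\{\x\in J_i,f(\x)\in I\}(\y-f(\x))]$. Let $\cut(f)=\sup_I\|r^I\|_\CC$. This is a multi-group version of the cutoff calibration error of \citet{rossellini}. We will show that
\begin{equation}\label{eq:cut}
\rdMC(f)\le\eps/2+\kappa L\cut(f),\qquad\text{where }L=O(N\eps^{-2}\log(\kappa N/\eps)).
\end{equation}

This implies the proposition. If $\rdMC(f)=0$, then $\smMC(f)=0$, so $f$ is multicalibrated and $\cut(f)=0$. If $\rdMC(f)\ge\eps$, then $\cut(f)\ge\eps/(2\kappa L)$. For each cell, symmetrization and Doob's maximal inequality, applied to the sample sorted by $f$, give $\E\sup_I|\hat r_i^I-r_i^I|=O(1/\sqrt m)$. So the empirical value of $\cut(f)$ has expected error $O(N/\sqrt m)$, and $m=O((N\kappa L/\eps)^2)$ samples suffice.

To prove \eqref{eq:cut}, let $W=\lceil12/\eps\rceil$, $\theta=1/W$ and $\eta=\eps/(8\kappa NW)$. Partition $[0,1]$ into $W$ \emph{windows} of length $\theta$, each containing its left endpoint. We define a randomized predictor $\bu$ separately on the points whose prediction lies in each window.

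\paragraph{Slabs.}
Fix a window $K$. For $t\in K$, let
\[
Q_i(t)=\E\big[(f(\x)-p^*(\x))_+\,\one\{\x\in J_i,\ f(\x)\in K,\ f(\x)\le t\}\big].
\]
This function is nondecreasing, right-continuous and at most $1$. Mark the left endpoint of $K$. For each $i$ and each integer $j\ge0$, also mark the first $t\in K$ with $Q_i(t)\ge\eta(1+\theta)^j$, if there is one. The \emph{slabs} are the marked singletons and the intervals of $K$ that remain after removing them. There are $O(NW\log(1/\eta))$ slabs in each window, and hence at most $L$ in total. For a slab $I$, let $a_I=\inf I$. No mark lies in $I\setminus\{a_I\}$, so
\begin{equation}\label{eq:slab}
Q_i(t)\le\max\{\eta,(1+\theta)Q_i(a_I)\}\qquad\text{for all }t\in I.
\end{equation}
Let $q_{i,I}=\E[(f(\x)-p^*(\x))_+\one\{\x\in J_i,f(\x)\in I\}]$. Order the slabs of $K$ from left to right, and define numbers $b_{i,I}\ge0$ by
\[
\sum_{I'\le I}b_{i,I'}=(1-\theta)\Big(\sum_{I'\le I}q_{i,I'}-\eta\Big)_+ .
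\]
By \eqref{eq:slab}, this sum is at most $Q_i(a_I)$. The numbers $e^I_i=(1-\theta)q_{i,I}-b_{i,I}$ are nonnegative, and their sum over the slabs of $K$ is at most $\eta$.

\paragraph{Assigning points to slabs.}
Assign each point with $p^*(x)>f(x)$ to the slab containing $f(x)$, with probability $1-\theta$. For the points of $J_i$ with $p^*(x)<f(x)$, process the slabs from left to right. To slab $I$, assign a random portion of the still unassigned points with $f(x)\le a_I$, chosen so that the integral of $f-p^*$ over this portion is $b_{i,I}$. This is possible because $\sum_{I'\le I}b_{i,I'}\le Q_i(a_I)$.

If $x$ is assigned to $I$, then $f(x)$ lies between $a_I$ and $p^*(x)$. Let $\bu$ be $a_I$ or $p^*(x)$, with the probabilities that give mean $f(x)$. If $x$ is unassigned, let $\bu=p^*(x)$.

\paragraph{Cost and error.}
An assigned point moves by at most $2|f(x)-a_I|\le2\theta$ in expectation. The unassigned points of all windows together cost at most $\theta\,\ell_1(f,p^*)+NW\eta$. So $\E|f(\x)-\bu|\le3\theta+NW\eta$.

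The output $p^*(x)$ contributes nothing to any test. So for a point assigned to $I$, the conditional mean of $\psi(x,\bu)(\y-\bu)$ is $\psi(x,a_I)(p^*(x)-f(x))$. Hence every test $\psi$ satisfies
\[
\E[\psi(\x,\bu)(\y-\bu)]=\sum_I\big\langle\psi(\cdot,a_I),(1-\theta)r^I+e^I\big\rangle\le L\cut(f)+NW\eta .
\]
By \eqref{eq:repair}, $\rdMC(f)\le3\theta+2\kappa NW\eta+\kappa L\cut(f)$, which gives \eqref{eq:cut}. \qed

\section{Hardness of Auditing Calibrated Multiaccuracy and Low-Degree Multicalibration}\label{app:other}

A predictor $\bu$ is \emph{calibrated and multiaccurate} \citep{casacuberta} if it is multiaccurate and $\E[\y\mid\bu]=\bu$. It is \emph{degree-two multicalibrated} \citep{lowdeg} if $\E[\one_S(\x)w(\bu)(\y-\bu)]=0$ for all $S\in\CC$ and all affine $w$. \citet{derhake} showed that the distances to these notions are discontinuous on finite domains. The bounds below hold whether or not predictors may randomize, and also for atomless marginals. Both use collections with $\kappa\le k$.

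\begin{proposition}
For two attributes with $k=4n\ge8$ groups, $\frac1{2k}$-testing the distance to calibrated multiaccuracy requires $\Omega(2^{k/4})$ samples.
\end{proposition}

\begin{proof}
Take the squares, the sets $G_t$ and the vector $c$ with $\alpha_t=2^t$ from the proof of Proposition~\ref{prop:three}. Omit the third attribute, and normalize so that $\|c\|_1=1$. Give $J_l$ mass $|c_l|$. On the cells of $G_t$, set $f=1-\frac{2t-1}{2n}$ and $p^*=f+\frac{\sign(c_l)}{4n}$. Then $r(f)=c/(4n)$. This vector lies in $\ker A$ and sums to zero on each $G_t$, so $f$ is calibrated and multiaccurate.

Now condition on avoiding square $1$, which has mass $1/(2^n-1)$. Let $\bu$ be calibrated and multiaccurate for the new distribution. By multiaccuracy, $r(\bu)$ equals some $\alpha_t$ on the positive cells of square $t$ and $-\alpha_t$ on the negative ones, with $\alpha_1=0$. By calibration, for every $\tau$,
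\[
\E[(p^*(\x)-\bu)\one\{p^*(\x)>\tau\}]=\E\big[\operatorname{Cov}\big(p^*(\x),\one\{p^*(\x)>\tau\}\mid\bu\big)\big]\ge0 .
\]
For $\tau=1-t/n$ with $t<n$, the event $\{p^*>\tau\}$ is $G_1\cup\dots\cup G_t$. The inequality then reads $\alpha_{t+1}\le2\alpha_1+\sum_{s=2}^t\alpha_s$. By induction, every $\alpha_t\le0$. Square $n$ has mass at least $1/2$, so \eqref{eq:res} gives $\E|f(\x)-\bu|\ge1/(8n)=1/(2k)$.
\end{proof}

The next construction uses repeated squaring, as in Khachiyan's example of a semidefinite program whose solutions are doubly exponentially large.

\begin{proposition}
For every $k$, there are $k$ intervals covering $[0,1]$ for which $\frac1{128}$-testing the distance to degree-two multicalibration requires $\Omega(2^{2^k})$ samples.
\end{proposition}

\begin{proof}
Cut $[0,1]$ into consecutive blocks $V_0,U_1,V_1,\dots,U_k,V_k$, and let $S_t=V_{t-1}\cup U_t\cup V_t$. Let $\beta_k=1/32$, let $\beta_{t-1}=16\beta_t^2$ for $2\le t\le k$, and let $\beta_0=1/4$. For $1\le t\le k$, choose $s_t\in(0,8\beta_t^2)$ with
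\begin{equation}\label{eq:square}
\beta_t^2+(s_t-\beta_t)^2=s_t(1/2-\beta_{t-1}).
\end{equation}
Such a root exists because the left side is larger at $0$ and smaller at $8\beta_t^2$. Give the blocks with index $t$ mass $w_t$ each, where $w_{t-1}\beta_{t-1}=s_tw_t$ and the total mass is $1$. Then $w_{t-1}\le w_t/2$ for all $t$, so $w_k\ge1/4$. Since $16\beta_1=2^{-2^{k-1}}$, we also have $w_0\le32\beta_1^2\le2^{-2^k}$.

On the blocks with index $t$, let $p^*=p_t:=1/2+(-1)^t/4$. Define $f$ by setting $p^*-f$ to $(-1)^t\beta_t$ on $V_t$ and to $(-1)^t(s_t-\beta_t)$ on $U_t$. Then
\begin{align*}
\E[\one_{S_t}(\y-f)]&=(-1)^t(w_ts_t-w_{t-1}\beta_{t-1})=0,\\
\E[\one_{S_t}(p_t-f)(\y-f)]&=w_t\big(\beta_t^2+(s_t-\beta_t)^2\big)-w_{t-1}\beta_{t-1}(1/2-\beta_{t-1})=0,
\end{align*}
where the last step is \eqref{eq:square}. So $f$ is degree-two multicalibrated.

Now condition on avoiding $V_0$, which changes the distribution by $w_0$ in total variation. Let $\bu$ be degree-two multicalibrated for the new distribution. If $\bu=p^*$ almost surely on $V_{t-1}$, then the constraint for $S_t$ with weight $p_t-\bu$ reads $\E[\one_{U_t\cup V_t}(p_t-\bu)^2]=0$. Since $V_0$ now has mass zero, induction gives $\bu=p^*$ almost surely. Hence $\E|f(\x)-\bu|\ge w_k\beta_k\ge1/128$.
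\end{proof}

\end{document}
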